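\documentclass[english]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\allowdisplaybreaks

\begin{document}

\title{The Broadcast Channel with Degraded Message Sets and a Conference that May Be Forged}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coding schemes for unreliable cooperation usually assume that a conference message, if it arrives, is genuine. We ask which rates remain achievable when the helping decoder may lie. The other decoder, which holds no secret key, must decode the message that depends on the conference when the helper is honest, and must not accept a wrong message when it is not. We derive the capacity region of every finite-alphabet memoryless broadcast channel with degraded message sets under this requirement, with a one-way conference, average error probabilities and private randomization at the encoder. If the channel is not physically degraded, the region is the same as with a trusted helper. If it is physically degraded, one more constraint appears, determined by the minimal sufficient statistic of the helper's output for the other output. Both direct parts rest on a certificate of arbitrarily small rate, with which a decoder can test a codeword against a sequence that it does not observe.
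\end{abstract}

\section{Introduction}

A user in an ad-hoc network may be helped by a node that it does not control. Such a node may stay silent, and it may also send false information. Silence is noticed at once. A false message is harder to deal with, since the user needs help precisely when it cannot decode by itself.

The broadcast channel (BC) with conferencing decoders was studied in \cite{Dabora}, and with degraded message sets in \cite{Steinberg2015}; see \cite{LeGouic} for recent progress. A conference link that may be absent was treated in \cite{Steinberg2014,Huleihel} for the physically degraded BC. Itzhak and Steinberg \cite{IS} removed the degradedness assumption and found the capacity region of the general BC with degraded message sets and such a link. In all these works the content of the conference is trusted.

Byzantine relays were studied in \cite{HeYener,GravesWong} for two-hop and two-way networks with no direct link. Keyless authentication by means of channel noise was studied in \cite{Jiang,TuLai,GravesAWGN}. Closest to our problem are the source models of \cite{Fitzi,Narayanan,Anilkumar}. There, a party reports an i.i.d.\ sequence, with no rate limit, to a receiver that holds a correlated sequence. The receiver can verify the minimal sufficient statistic of the first source for the second, up to a small Hamming distortion. It can verify nothing more, since the rest can be resampled. We take this statistic and the resampling attack from those works. Their direct part does not serve here, because a conference link of limited capacity cannot in general carry the statistic.

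In this work we let the helper of \cite{IS} forge the conference message, and find the capacity region for every discrete memoryless BC (DM-BC), allowing a stochastic encoder. The region of \cite{IS} depends only on the two marginal channels, but ours does not: distrust of the helper can reduce the region, and can do so only if the channel is physically degraded. The main new tool is a way to use the sufficient statistic without conveying it. The helper reports only its types on consecutive sub-blocks. A quadratic scoring rule \cite{Brier} penalizes a false report, and given a true report, identities between symmetric polynomials let the receiver estimate any additive function of the statistic. Section II contains the model, Section III the results and examples, and Section IV the proofs.

\section{System Model and Definitions}

The channel is $W(y_1,y_2|x)$, with finite alphabets $\mc X,\mc Y_1,\mc Y_2$ and first marginal $W_1(y_1|x)$. Boldface letters denote sequences, and logarithms are to base 2.

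\textbf{Definition 1.} An $(n,\mu_0,\mu_0',\mu_1,\nu,\epsilon)$ code has a message $M=(M_0,M_0',M_1)$, uniform on a product $\mc M=\mc M_0\times\mc M_0'\times\mc M_1$ of sets of sizes $\mu_0,\mu_0',\mu_1$. Its components are the common, residual common and private messages. The code consists of a stochastic encoder $f(\bs x|m)$, a conference mapping $\phi:\mc Y_1^n\to\mc N$ with $|\mc N|=\nu$, and decoders
\begin{align*}
g_1&:\mc Y_1^n\to\mc M,\qquad g_2:\mc Y_2^n\to\mc M_0,\\
g_2'&:\mc Y_2^n\times\mc N\to\mc M_0'\cup\{\bot\},
\end{align*}
where $\bot$ means that the conference message is rejected. The probability of error and the probability of forgery,
\begin{align*}
P_e&=P\{g_1(\bs Y_1)\ne M\ \text{or}\ g_2(\bs Y_2)\ne M_0\\
&\qquad\qquad\text{or}\ g_2'(\bs Y_2,\phi(\bs Y_1))\ne M_0'\},\\
P_f&=\max_{\psi}P\{g_2'(\bs Y_2,\psi(M,\bs Y_1))\notin\{M_0',\bot\}\},
\end{align*}
must both be at most $\epsilon$. The maximum is over all mappings $\psi:\mc M\times\mc Y_1^n\to\mc N$.

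Thus the forger knows the code, the messages and all of $\bs Y_1$. It is not given $\bs Y_2$ or the private randomness of the encoder. Allowing a randomized $\psi$ does not change $P_f$. Since $g_2$ does not use the conference, $M_0$ is delivered whether the conference message is genuine, forged or absent.

Let $C_1$ be the capacity of the link. A nonnegative triple $(R_0,R_0',R_1)$ is achievable if for all $\epsilon,\gamma>0$ and all large $n$ there is an
\[
(n,2^{n(R_0-\gamma)},2^{n(R_0'-\gamma)},2^{n(R_1-\gamma)},2^{n(C_1+\gamma)},\epsilon)
\]
code, where sizes are rounded up. The capacity region $\mc C_f$ is the closure of the set of achievable triples.

\textbf{Definition 2.} For $W_1(y_1|x)>0$, let $s_{x,y_1}$ be the pmf on $\mc Y_2$ given by
\[
s_{x,y_1}(y_2)=\frac{W(y_1,y_2|x)}{W_1(y_1|x)}.
\]
The \emph{forecast} is the random variable $S=s_{X,Y_1}$.

The forecast takes finitely many values, each of them a pmf. For a sequence $\bs s$ of pmfs, $\bs Y\sim\bs s$ means that the $Y_i$ are independent and $Y_i$ has pmf $s_i$. For every code,
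\begin{equation}
\bs Y_2\sim\bs S\quad\text{given }(M,\bs X,\bs Y_1).\label{eq:product}
\end{equation}
The channel is physically degraded if and only if $s_{x,y_1}$ does not depend on $x$. In that case $S$ is a function of $Y_1$, namely the minimal sufficient statistic of $Y_1$ for $Y_2$, and $X-Y_1-S-Y_2$ is a Markov chain.

\section{Capacity region for the BC with a conference that may be forged}

Let $\mc R$ be the set of nonnegative triples for which some pmf $p(u,v,x)W(y_1,y_2|x)$ gives
\begin{subequations}\label{eq:R}
\begin{align}
R_0&\le I(U;Y_2)\\
R_0'&\le I(V;Y_2|U)+C_1\\
R_1&\le I(X;Y_1|UV)\\
R_0'+R_1&\le I(X;Y_1|U)\label{eq:R4}\\
R_0+R_0'+R_1&\le I(X;Y_1).\label{eq:R5}
\end{align}
\end{subequations}
Theorem 1 of \cite{IS} states that $\mc R$ is the capacity region with a trusted helper, that is, with deterministic encoders and no requirement on $P_f$.

For a physically degraded channel, let $\mc R_S$ be defined in the same way by
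\begin{subequations}\label{eq:RS}
\begin{align}
R_0&\le I(U;Y_2)\\
R_0'&\le I(V;Y_2|U)+C_1\\
R_0'&\le I(V;S|U)\label{eq:RS3}\\
R_1&\le I(X;Y_1|UV).
\end{align}
\end{subequations}
Here \eqref{eq:RS} implies \eqref{eq:R4} and \eqref{eq:R5}, because $I(V;S|U)\le I(V;Y_1|U)$ and $I(U;Y_2)\le I(U;Y_1)$. So \eqref{eq:RS} amounts to \eqref{eq:R} with the one additional constraint \eqref{eq:RS3}. The support lemma \cite[App.~C]{EGK}, applied to $V$ for each value of $U$ and then to $U$, shows that $|\mc V|\le|\mc X|+2$ and $|\mc U|\le|\mc X|+3$ suffice. In particular $\mc R_S$ is closed.

\begin{thm}\label{thm:main}
For every DM-BC and every $C_1\ge0$,
\[
\mc C_f=\begin{cases}
\mc R_S&\text{if $W$ is physically degraded,}\\
\mc R&\text{otherwise.}
\end{cases}
\]
In the physically degraded case deterministic encoders suffice.
\end{thm}

We consider two special cases and two variants of the model.

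Case 1. \emph{Degrading channel with distinct rows} - Let $W=W_1(y_1|x)K(y_2|y_1)$ with distinct pmfs $K(\cdot|y_1)$. Then $S$ is equivalent to $Y_1$, and $\mc R_S$ is the trusted region of \cite{Steinberg2014}. Nothing is lost, however noisy $K$ is and whatever its rank.

Case 2. \emph{Deterministic degrading channel} - If $Y_2$ is a function of $Y_1$, then $S$ is equivalent to $Y_2$ and $\mc R_S$ does not depend on $C_1$. The link is useless.

Case 3. \emph{One message and a deterministic encoder} - Here $\mu_0=\mu_1=1$, and the forecast limits the rate on non-degraded channels as well.

\begin{thm}\label{thm:det}
For every DM-BC, the largest rate $R_0'$ achievable with deterministic encoders and $\mu_0=\mu_1=1$ is
\[
\max_{p(x)}\min\{I(X;Y_1),\ I(X;Y_2)+C_1,\ I(X;S)\}.
\]
\end{thm}

For three messages and deterministic encoders on a non-degraded channel we obtain only an inner bound (Lemma~\ref{lem:inner}).

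Case 4. \emph{Primitive relay channel} - Here $\mu_0=\mu_1=1$, and the helper need not decode, so $g_1$ is dropped from Definition~1.

\begin{thm}\label{thm:relay}
If $W$ is not physically degraded, the capacity of the primitive relay channel with a stochastic encoder is the same with and without the requirement on $P_f$. If $W$ is physically degraded, the capacity with this requirement is
\[
\max_{p(x)}\min\{I(X;S),\ I(X;Y_2)+C_1\}.
\]
\end{thm}

In the following examples $\mc X=\{0,1\}$, and $H_2$ is the binary entropy function.

\textbf{Example 1.} Let $Y_1$ be uniform on $\{1,4\}$ if $X=0$ and uniform on $\{2,3\}$ if $X=1$. Given $(X,Y_1)$, let $Y_2$ be Bernoulli with parameter $Y_1/5$. This falls under Case 1. The output $Y_1$ determines $X$, while $Y_2$ is independent of $X$, so
\[
\mc C_f=\{R_0=0,\ R_0'\le C_1,\ R_0'+R_1\le1\}.
\]
Decoder 2 can therefore verify a message of rate 1 over a link of capacity 1, although its own output is independent of the codeword. No conference message that is a function of $\bs X$ can give a positive rate, since the forger could replace it with an independent copy. Conveying $\bs S$ itself, with a uniform input, would take $H(S|Y_2)=1+\frac12[H_2(0.2)+H_2(0.4)]\approx1.85$ bits per symbol.

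\textbf{Example 2.} Let $E_1,E_2$ be fair bits with an arbitrary joint pmf, independent of $X$. Let $Y_k=X$ if $E_k=0$. If $E_1=1$ then $Y_1$ is an erasure, and if $E_2=1$ then $Y_2=0$. If $E_1=E_2$ with probability one, Case 2 applies, and for every $C_1$ the largest $R_0'$ is the Z-channel capacity $\log(5/4)\approx0.32$. For every other joint pmf, $P\{E_1=1,E_2=0\}>0$ and the channel is not physically degraded. Then $R_0'=1/2$ is achievable for $C_1\ge0.19$, with $U$ constant and $V=X$ uniform. Hence $\mc C_f$ is not determined by the marginal channels, and is not continuous in $W$.

\textbf{Example 3.} Let $Y_1=X\oplus Z$ and $Y_2=Z$, where $Z$ is Bernoulli with parameter $p\in(0,1/2)$ and independent of $X$. By Theorem~\ref{thm:main} the largest $R_0'$ is $\min\{1-H_2(p),C_1\}$. Since $I(X;S)=0$, the rate in Theorem~\ref{thm:det} is zero. Randomization at the encoder is therefore essential in this example.

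\section{Proofs}

We first construct the test used by decoder 2. We then prove the converse part, the two direct parts, and Theorems \ref{thm:det} and~\ref{thm:relay}.

The expectation of a function of $Y\sim s$ is linear in $s$, so a general function of $s$ has no unbiased estimate. The next lemma overcomes this on blocks, with the help of a claimed type $t$ that need not be correct.

\begin{lem}\label{lem:score}
Let $\mc S$ be a set of $q$ distinct pmfs on $\mc Y_2$, let $\mc A$ be a finite set, and let $d:\mc A\times\mc S\to\mathbb R$. Let $b\ge q$, and let $\mc P_b$ be the set of types of sequences in $\mc S^b$. There are functions $h:\mc S^b\to\mathbb R$ and $\sigma:\mc A^b\times\mc P_b\times\mc Y_2^b\to\mathbb R$ such that for all $\bs a,t,\bs s$, and $\bs Y\sim\bs s$,
\begin{equation}
E\,\sigma(\bs a,t,\bs Y)\le h(\bs s)+\sum_{i=1}^b d(a_i,s_i),\label{eq:score}
\end{equation}
with equality if $t$ is the type of $\bs s$.
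\end{lem}

\begin{IEEEproof}
Choose $\xi:\mc Y_2\to\mathbb R$ such that the $q$ numbers $z(s)=\sum_y s(y)\xi(y)$, $s\in\mc S$, are distinct. Any $\xi$ outside finitely many hyperplanes will do. Write $z_i=z(s_i)$. If a polynomial $F$ has degree at most one in each of its $b$ variables, then by independence
\begin{equation}
E\,F(\xi(Y_1),\dots,\xi(Y_b))=F(\bs z).\label{eq:affine}
\end{equation}

Let $e_r$ be the elementary symmetric polynomial of degree $r$, with $e_0=1$, and let $\vec e(\bs z)=(e_1(\bs z),\dots,e_b(\bs z))$. This vector depends only on the type of $\bs s$, and we write $\vec e(t)$ and $e_r(t)$ for the values on type $t$. It also determines the type, since it determines the polynomial $\prod_i(w+z_i)$.

Let $\bs z_{-i}$ be $\bs z$ with its $i$th entry removed. From $e_r(\bs z)=e_r(\bs z_{-i})+z_ie_{r-1}(\bs z_{-i})$ we get by induction, for $0\le r<b$ and $\bs s$ of type $t$,
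\begin{equation}
e_r(\bs z_{-i})=L_{t,r}(z_i),\quad L_{t,r}(w)\triangleq\sum_{l=0}^r(-w)^le_{r-l}(t).\label{eq:newton}
\end{equation}
The polynomial $L_{t,r}$ has degree exactly $r$, so $L_{t,0},\dots,L_{t,q-1}$ span the polynomials of degree less than $q$. By interpolation at the $q$ points $z(s)$, there are numbers $\alpha_{t,a,r}$ with
\[
d(a,s)=\sum_{r=0}^{q-1}\alpha_{t,a,r}L_{t,r}(z(s))\quad\text{for all }t,a,s.
\]
Define
\[
G_{\bs a,t}(\bs z)=\sum_{i=1}^b\sum_{r=0}^{q-1}\alpha_{t,a_i,r}\,e_r(\bs z_{-i}).
\]
By \eqref{eq:newton}, $G_{\bs a,t}(\bs z)=\sum_id(a_i,s_i)$ whenever $\bs s$ has type $t$. For $\lambda>0$ put
\begin{align*}
F_{\bs a,t}(\bs z)&=G_{\bs a,t}(\bs z)+2\lambda\langle\vec e(t),\vec e(\bs z)\rangle-\lambda\|\vec e(t)\|^2\\
&=G_{\bs a,t}(\bs z)+\lambda\|\vec e(\bs z)\|^2-\lambda\|\vec e(\bs z)-\vec e(t)\|^2,
\end{align*}
and let
\begin{align*}
\sigma(\bs a,t,\bs y)&=F_{\bs a,t}(\xi(y_1),\dots,\xi(y_b)),\\
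h(\bs s)&=\lambda\|\vec e(\bs z)\|^2.
\end{align*}
The first expression for $F_{\bs a,t}$ has degree at most one in each variable, so $E\,\sigma(\bs a,t,\bs Y)=F_{\bs a,t}(\bs z)$ by \eqref{eq:affine}. The second expression gives equality in \eqref{eq:score} when $t$ is the type of $\bs s$. For any other $t$ we have $\|\vec e(\bs z)-\vec e(t)\|>0$. There are finitely many triples $(\bs a,t,\bs s)$, and $G_{\bs a,t}$ does not depend on $\lambda$. Hence \eqref{eq:score} holds for all of them when $\lambda$ is large enough.
\end{IEEEproof}

\subsection{The test}

The term $h(\bs s)$ depends on neither $\bs a$ nor $t$, so a forger has no influence on it. Summed over many sub-blocks, it is known in advance by the law of large numbers. This leads to the following test, in which $\tau(\bs s)$ is the certificate.

\begin{lem}\label{lem:test}
Let $(U,V,S)$ take finitely many values, where the values of $S$ form a set $\mc S$ of pmfs on $\mc Y_2$. Let $I=I(V;S|U)$ and $\delta>0$. There is $c>0$ such that for all large $n$ there are a set $\mc K$ with $|\mc K|\le2^{n\delta}$, a mapping $\tau:\mc S^n\to\mc K$, sets $\mc G,\mc D\subseteq\mc U^n\times\mc V^n\times\mc S^n$, and a test that accepts or rejects each $(\bs u,\bs v,\bs t,\bs y)\in\mc U^n\times\mc V^n\times\mc K\times\mc Y_2^n$, with the following properties. Put $\zeta_n=\exp(-cn)$.
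\begin{enumerate}
\item[(i)] An i.i.d.\ sequence of copies of $(U,V,S)$ lies in $\mc G$ with probability tending to one.
\item[(ii)] For all $\bs u,\bs s$, if $\bs V'$ has pmf $\prod_ip(v_i'|u_i)$, then
\[
P\{(\bs u,\bs V',\bs s)\in\mc D\}\le2^{-n(I-7\delta)}.
\]
\item[(iii)] If $(\bs u,\bs v,\bs s)\in\mc G$ and $\bs Y\sim\bs s$, then $(\bs u,\bs v,\tau(\bs s),\bs Y)$ is rejected with probability at most $\zeta_n$.
\item[(iv)] If $(\bs u,\bs v,\bs s)\in\mc G$, $(\bs u,\bs v',\bs s)\notin\mc D$ and $\bs Y\sim\bs s$, then for every $\bs t\in\mc K$, $(\bs u,\bs v',\bs t,\bs Y)$ is accepted with probability at most $\zeta_n$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let $\rho(u,v,s)=p(v|u,s)/p(v|u)$ if $p(u,v,s)>0$, and $\rho=0$ otherwise. Let $d=\log(\rho+2^\delta-1)$. This function is finite, and
\begin{equation}
E\,d(U,V,S)\ge I,\qquad\sum_vp(v|u)2^{d(u,v,s)}\le2^\delta\label{eq:d}
\end{equation}
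for all $u,s$. Choose $b\ge|\mc S|$ with $|\mc S|\log(b+1)\le b\delta$. Take $h$ and $\sigma$ from Lemma~\ref{lem:score} with $\mc A=\mc U\times\mc V$, and let $\bar h$ be the mean of $h$ on $b$ i.i.d.\ copies of $S$.

Suppose first that $n=kb$, and mark the $j$th sub-block of length $b$ by a superscript $(j)$. Let $\mc K=\mc P_b^k$, and let $\tau(\bs s)$ list the types of $\bs s^{(1)},\dots,\bs s^{(k)}$. Then $|\mc K|\le(b+1)^{k|\mc S|}\le2^{n\delta}$. With $D=\sum_{i=1}^nd(u_i,v_i,s_i)$, define
\begin{align*}
\mc G&=\Big\{D\ge n(I-\delta),\ \Big|\sum_{j=1}^kh(\bs s^{(j)})-k\bar h\Big|\le n\delta\Big\},\\
\mc D&=\{D>n(I-5\delta)\}.
\end{align*}
The test accepts if and only if
\begin{equation}
\sum_{j=1}^k\sigma\big((\bs u,\bs v)^{(j)},t_j,\bs y^{(j)}\big)\ge k\bar h+n(I-3\delta).\label{eq:test}
\end{equation}

Property (i) follows from \eqref{eq:d} and the law of large numbers. In (ii), \eqref{eq:d} gives $E\,2^D\le2^{n\delta}$, and Markov's inequality gives the bound $2^{-n(I-6\delta)}$.

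By Lemma~\ref{lem:score}, the mean of the left side of \eqref{eq:test} is at least $k\bar h+n(I-2\delta)$ in the setting of (iii), and at most $k\bar h+n(I-4\delta)$ in the setting of (iv). It is a sum of $k$ independent terms, each bounded in absolute value by a constant $B$ that does not depend on $n$. By Hoeffding's inequality, a deviation of $n\delta$ in a given direction has probability at most $\exp(-nb\delta^2/(2B^2))$. This proves (iii) and (iv).

For general $n$, ignore the last $n\bmod b$ coordinates. For large $n$ the loss is absorbed by replacing $6\delta$ with $7\delta$ and taking $c=b\delta^2/(4B^2)$.
\end{IEEEproof}

\subsection{Converse Part}

A stochastic encoder is a mixture of deterministic ones, and one of them has $P_e\le\epsilon$ with the same $\phi$ and decoders. Replacing $\bot$ by an arbitrary message gives a code in the sense of \cite{IS}. Hence $\mc C_f\subseteq\mc R$ for every channel. The additional constraint comes from resampling.

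\begin{lem}\label{lem:attack}
If the channel is physically degraded, or if the encoder is deterministic, every code of Definition 1 satisfies
\[
H(M_0'|\bs S)\le1+2\epsilon\log\mu_0'.
\]
This remains true if $g_1$ is dropped from the definition.
\end{lem}

\begin{IEEEproof}
In both cases $\bs S$ is a function of $(M,\bs Y_1)$, so the forger knows it. Using fresh randomness, it draws $(M^*,\bs Y_1^*)$ from the conditional pmf of $(M,\bs Y_1)$ given $\bs S$, and sends $\phi(\bs Y_1^*)$. By \eqref{eq:product}, $(M,\bs Y_1)-\bs S-\bs Y_2$ is a Markov chain. Therefore $(M^*,\bs Y_1^*,\bs Y_2)$ has the same pmf as $(M,\bs Y_1,\bs Y_2)$.

It follows that $g_2'$ outputs the residual component of $M^*$ with probability at least $1-\epsilon$. Since $P_f\le\epsilon$, the output also lies in $\{M_0',\bot\}$ with probability at least $1-\epsilon$. So the residual component of $M^*$ equals $M_0'$ with probability at least $1-2\epsilon$. As $M-\bs S-M^*$ is a Markov chain, Fano's inequality gives the claim.
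\end{IEEEproof}

Now let $W$ be physically degraded. Note that the attack above then uses only $\bs Y_1$. Let $(R_0,R_0',R_1)$ be achievable, and put
\[
U_i=(M_0,Y_2^{i-1}),\qquad V_i=(M_0',Y_1^{i-1}).
\]
Then $(M,U_i,V_i)-X_i-(Y_{1,i},Y_{2,i})$ is a Markov chain. By \eqref{eq:product}, so is
\begin{equation}
Y_2^{i-1}-S^{i-1}-(M,\bs X,\bs Y_1).\label{eq:markov}
\end{equation}
Let $\eta$ denote a quantity that tends to zero as $\epsilon,\gamma\to0$ and $n\to\infty$. Fano's inequality for $g_2$ and $g_2'$ gives
\begin{align*}
n(R_0-\eta)&\le I(M_0;\bs Y_2)\le\sum_iI(U_i;Y_{2,i}),\\
n(R_0'-\eta)&\le I(M_0';\bs Y_2|M_0)+nC_1\\
&\le\sum_iI(V_i;Y_{2,i}|U_i)+nC_1.
\end{align*}
Lemma~\ref{lem:attack} and Fano's inequality for $g_1$ give
\begin{align*}
n(R_0'-\eta)&\le\sum_iI(M_0';S_i|M_0S^{i-1})\\
&\overset{(a)}=\sum_iI(M_0';S_i|U_iS^{i-1})\\
&\overset{(b)}\le\sum_iI(V_i;S_i|U_i),\\
n(R_1-\eta)&\le\sum_iI(M_1;Y_{1,i}|M_0M_0'Y_1^{i-1})\\
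&\overset{(a)}=\sum_iI(M_1;Y_{1,i}|U_iV_i)\\
&\le\sum_iI(X_i;Y_{1,i}|U_iV_i).
\end{align*}
Steps $(a)$ use \eqref{eq:markov}, and steps $(a)$ and $(b)$ use the fact that each $S_l$ is a function of $Y_{1,l}$. Let $Q$ be uniform on $[1:n]$ and independent of everything else, and set $U=(Q,U_Q)$, $V=V_Q$, $X=X_Q$. Then \eqref{eq:RS} holds up to $\eta$. Since $\mc R_S$ is closed, $\mc C_f\subseteq\mc R_S$.

\subsection{Direct Part with a deterministic encoder}

\begin{lem}\label{lem:inner}
For every DM-BC and every $p(u,v,x)$, each nonnegative triple satisfying \eqref{eq:R} and \eqref{eq:RS3} is achievable with deterministic encoders.
\end{lem}

For a physically degraded channel this says that $\mc R_S\subseteq\mc C_f$, which completes that case of Theorem~\ref{thm:main}. We prove the lemma by adding the certificate to the superposition and binning scheme of \cite{IS}.

If $R_0'=0$ there is nothing to forge, and \cite{IS} applies. So let $R_0'>0$. By decreasing the positive rates slightly, we may assume that every inequality with a positive left side is strict. A zero rate stands for a single message. Choose $\delta>0$, as small as desired, with
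\begin{align}
R_0'&<I(V;S|U)-7\delta,\label{eq:slack1}\\
R_0'&<I(V;Y_2|U)+C_1-\delta.\label{eq:slack2}
\end{align}
Apply Lemma~\ref{lem:test} to $(U,V,S)$ and $\delta$. Let $\mc T$ denote the jointly typical set. By the joint typicality lemma \cite[Sec.~2.5]{EGK}, its tolerance can be chosen so that for all $\bs u,\bs y_2$, and $\bs V'$ with pmf $\prod_ip(v_i'|u_i)$,
\begin{equation}
P\{(\bs u,\bs V',\bs y_2)\in\mc T\}\le2^{-n(I(V;Y_2|U)-\delta)}.\label{eq:jt}
\end{equation}

\subsubsection*{Codebook Generation}

Draw $2^{nR_0}$ words $\bs u(m_0)$ i.i.d.\ from $p(u)$. For each of them draw $2^{nR_0'}$ words $\bs v(m_0,m_0')$ through $p(v|u)$. For each pair draw $2^{nR_1}$ words $\bs x(m_0,m_0',m_1)$ through $p(x|u,v)$. All draws are conditionally independent. Fix a partition of $\mc M_0'$ into $2^{nC_1}$ bins whose sizes differ by at most one.

\subsubsection*{Encoding and decoding scheme}

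The \textbf{encoder} sends $\bs x(M)$.

\textbf{Decoder 1} finds an estimate $\hat m$ of $M$ by joint typicality. It computes $\hat s_i=s_{x_i(\hat m),y_{1,i}}$, using a fixed forecast where this is undefined. It sends the bin index of $\hat m_0'$ and the certificate $\tau(\hat{\bs s})$. Apart from rounding, the conference rate is at most $C_1+\delta$.

\textbf{Decoder 2} finds the unique $\check m_0$ with $(\bs u(\check m_0),\bs y_2)\in\mc T$, and takes $\check m_0=1$ if this fails. On receiving $(j,\bs t)$, it looks for a unique $m$ in bin $j$ with $(\bs u(\check m_0),\bs v(\check m_0,m),\bs y_2)\in\mc T$. If there is one, and the test accepts $(\bs u(\check m_0),\bs v(\check m_0,m),\bs t,\bs y_2)$, it outputs $m$. Otherwise it outputs $\bot$.

\subsubsection*{Error Probability Analysis}

Write $\bs U=\bs u(M_0)$ and $\bs V_m=\bs v(M_0,m)$, and define
\begin{align*}
\mc E_1&=\{(\bs U,\bs V_{M_0'},\bs S)\notin\mc G\},\\
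\mc E_2&=\{(\bs U,\bs V_m,\bs S)\in\mc D\text{ for some }m\ne M_0'\}.
\end{align*}
For now, probabilities are averaged over the codebook. Given $(M,\bs U,\bs S)$, the words $\bs V_m$, $m\ne M_0'$, are independent with pmf $\prod_ip(v_i|U_i)$. Hence $P(\mc E_1)\to0$ by (i), and $P(\mc E_2)\to0$ by (ii) and \eqref{eq:slack1}.

With an honest helper, the typicality decoders are those of \cite[Sec.~IV-C]{IS}, and by the packing lemma they fail with vanishing probability under \eqref{eq:R}. If they succeed, the test is applied to $(\bs U,\bs V_{M_0'},\tau(\bs S),\bs Y_2)$. By \eqref{eq:product} and (iii), this tuple is rejected with probability at most $P(\mc E_1)+\zeta_n$. So the average of $P_e$ tends to zero.

We turn to forgery. The candidate that decoder 2 takes from the bin depends on $\bs Y_2$, so (iv) cannot be applied to it directly, and $\zeta_n$ may be too large for a plain union bound over a bin. Let $\pi(\bs u,\bs v,\bs s)$ be the probability that $(\bs u,\bs v,\bs Y)\in\mc T$ for $\bs Y\sim\bs s$, and put
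\[
Z_m=\min\{\zeta_n,\pi(\bs U,\bs V_m,\bs S)\},\quad
\Sigma_j=\sum_{\substack{m\in\text{bin }j\\ m\ne M_0'}}Z_m.
\]
Condition on $(M,\bs U,\bs S)$. The terms of $\Sigma_j$ are then independent and lie in $[0,\zeta_n]$. The conditional mean of $\Sigma_j$ is at most some $\kappa_n\to0$ that depends neither on $j$ nor on the conditioning. Indeed, if $R_0'\le C_1$, a bin holds at most one message and we take $\kappa_n=\zeta_n$. Otherwise a bin holds $O(2^{n(R_0'-C_1)})$ messages, and we use \eqref{eq:jt} and \eqref{eq:slack2}.

Since $\exp(z)\le1+2z$ on $[0,1]$,
\[
E\big[\exp(\Sigma_j/\zeta_n)\,\big|\,M,\bs U,\bs S\big]\le\exp(2\kappa_n/\zeta_n).
\]
By Markov's inequality and a union bound over the bins, the event
\[
\mc E_3=\{\Sigma_j>2\kappa_n+n^2\zeta_n\text{ for some }j\}
\]
has probability at most $\lceil2^{nC_1}\rceil\exp(-n^2)\to0$.

Let $\mc E=\mc E_1\cup\mc E_2\cup\mc E_3$. This event does not involve $\psi$. Fix codebooks for which $P_e+P(\mc E)\to0$. For a fixed codebook, $(M,\bs Y_1)$ determines $\bs X$, $\bs S$ and whether $\mc E$ occurs.

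Take any $\psi$, and condition on a value of $(M,\bs Y_1)$ outside $\mc E$. The conference message $(j,\bs t)$ is then fixed, and $\bs Y_2\sim\bs S$. A forgery requires either $\check m_0\ne M_0$, or some $m\ne M_0'$ in bin $j$ such that $(\bs U,\bs V_m,\bs Y_2)\in\mc T$ and $(\bs U,\bs V_m,\bs t,\bs Y_2)$ is accepted. For each such $m$, the last two events occur together with conditional probability at most $Z_m$, by the definition of $\pi$ and by (iv). Therefore
\[
P_f\le P_e+P(\mc E)+2\kappa_n+n^2\zeta_n\to0,
\]
which proves Lemma~\ref{lem:inner}.

\subsection{Direct Part for channels that are not physically degraded}

We append a short tag to an arbitrary code for a trusted helper. In the tag, the message selects the \emph{distribution} of each input symbol. Message-dependent noise was used for authentication, in a different setting, in \cite{GravesAWGN}. Here its effect is that the helper's forecast carries arbitrarily many bits per channel use about the message, although all the channel alphabets are finite.

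\subsubsection*{The tag channel}

Since $W$ is not physically degraded, there are $x,x'$ and $y^*$ with $w=W_1(y^*|x)>0$, $w'=W_1(y^*|x')>0$ and $s_{x,y^*}\ne s_{x',y^*}$. Let $V$ be uniform on $[1:N]$. Given $V=v$, let the input be $x'$ with probability $v/N$, and $x$ otherwise. Let $\tilde s_{v,y_1}$ be the conditional pmf of $Y_2$ given $(V,Y_1)=(v,y_1)$, and let $\tilde S=\tilde s_{V,Y_1}$. Then
\[
\tilde s_{v,y^*}=\frac{(N-v)w\,s_{x,y^*}+vw'\,s_{x',y^*}}{(N-v)w+vw'},
\]
which is one-to-one in $v$. So $\tilde S$ determines $V$ on the event $\{Y_1=y^*\}$, whose probability is at least $w_0=\min\{w,w'\}$. Conditioning on the indicator of this event gives $H(V|\tilde S)\le1+(1-w_0)\log N$, that is,
\begin{equation}
I(V;\tilde S)\ge w_0\log N-1.\label{eq:unbounded}
\end{equation}

\subsubsection*{Codebook Generation}

Let $(R_0,R_0',R_1)\in\mc R$ and $\epsilon,\gamma,\beta\in(0,1)$. By \cite{IS}, for all large $n$ there is a \emph{base code} of length $n$ for a trusted helper, with these rates up to $\gamma$ and with error probability at most $\epsilon$. By \eqref{eq:unbounded} we can fix $N$ with
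\begin{equation}
\beta\big(I(V;\tilde S)-7\big)>R_0'+1.\label{eq:N}
\end{equation}
Apply Lemma~\ref{lem:test} to $(V,\tilde S)$ with constant $U$, $\delta=1$ and length $\ell=\lceil\beta n\rceil$. For each $m\in\mc M_0'$ draw a word $\bs v(m)$ uniformly and independently from $[1:N]^\ell$.

\subsubsection*{Encoding and decoding scheme}

The \textbf{encoder} sends the base codeword and then $\ell$ more symbols, chosen independently with private randomness. The $i$th of them is $x'$ with probability $v_i(M_0')/N$, and $x$ otherwise. Denote the first $n$ outputs by $\bs Y_1,\bs Y_2$ and the last $\ell$ by $\tilde{\bs Y}_1,\tilde{\bs Y}_2$.

\textbf{Decoder 1} acts as in the base code, and appends $\tilde{\bs Y}_1$ to its conference message.

\textbf{Decoder 2} applies the base decoders and obtains an estimate of $M_0$ and a candidate $\check m$ for $M_0'$. From the reported tag outputs $\check y_1,\dots,\check y_\ell$ it computes $\check s_i=\tilde s_{v_i(\check m),\check y_i}$, using a fixed value of $\tilde S$ where this is undefined. It outputs $\check m$ if the test accepts $(\bs v(\check m),\tau(\check{\bs s}),\tilde{\bs Y}_2)$, and $\bot$ otherwise.

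\subsubsection*{Error Probability Analysis}

Let $\tilde S_i=\tilde s_{v_i(M_0'),\tilde Y_{1,i}}$. Let $\mc E$ be the event that $(\bs v(M_0'),\tilde{\bs S})\notin\mc G$, or that $(\bs v(m),\tilde{\bs S})\in\mc D$ for some $m\ne M_0'$. By (i), (ii) and \eqref{eq:N}, the average of $P(\mc E)$ over the tag codebook tends to zero. Fix tag codebooks with $P(\mc E)\to0$.

Condition on $(M,\bs Y_1,\bs Y_2,\tilde{\bs Y}_1)$. This determines $\tilde{\bs S}$ and whether $\mc E$ occurs. It also determines the conference message, honest or forged, and hence $\check m$ and $\tau(\check{\bs s})$. Given $M$, the $\ell$ tag transmissions are independent of one another and of the first $n$ transmissions. So under this conditioning $\tilde{\bs Y}_2\sim\tilde{\bs S}$.

Suppose that $\mc E$ does not occur. If $\check m\ne M_0'$, the test accepts with probability at most $\zeta_\ell$, by (iv). If the helper is honest and $\check m=M_0'$, then $\check{\bs s}=\tilde{\bs S}$, and the test rejects with probability at most $\zeta_\ell$, by (iii). Hence
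\[
P_f\le P(\mc E)+\zeta_\ell,\qquad P_e\le\epsilon+P(\mc E)+\zeta_\ell.
\]

As $n\to\infty$, the message rates of the base code are divided by $1+\beta$, and the conference rate is at most $C_1+\gamma+\beta\log|\mc Y_1|$. Every large block length is obtained by adding at most one idle symbol. Since $\epsilon,\gamma,\beta$ are arbitrary, $\mc R\subseteq\mc C_f$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof for Cases 3 and 4}

Let $\mu_0=\mu_1=1$. Suppose that the encoder is deterministic or that the channel is physically degraded. The channel from $X$ to $S$ is memoryless, so Lemma~\ref{lem:attack} gives
\[
n(R_0'-\eta)\le I(\bs X;\bs S)\le\sum_iI(X_i;S_i).
\]
Fano's inequality for $g_2'$ gives
\[
n(R_0'-\eta)\le\sum_iI(X_i;Y_{2,i})+nC_1.
\]
If decoder 1 must decode, then also $n(R_0'-\eta)\le\sum_iI(X_i;Y_{1,i})$. By concavity, all these bounds hold with the average input pmf. This proves the converse of Theorem~\ref{thm:det} and of the physically degraded case of Theorem~\ref{thm:relay}.

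Both direct parts follow from Lemma~\ref{lem:inner} with $U$ constant and $V=X$. In the physically degraded case the bound $I(X;Y_1)$ is redundant, because $I(X;S)\le I(X;Y_1)$.

Finally, the construction of Section IV-D applies to any base code, and the helper's part in the tag does not require it to decode. Applied to a code for the primitive relay channel with a trusted relay, it proves the remaining case of Theorem~\ref{thm:relay}.

\end{document}
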